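# A Short Proof that State Disambiguation is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can afford only a few observations must decide which ones to make. Conitzer and Sandholm formalized one such task as STATE-DISAMBIGUATION and proved it $\mathcal{PSPACE}$-hard. We give a simpler proof, directly from quantified Boolean formulas. The main difficulty is to keep the agent from asking its queries out of order. We handle it with one extra query and at most one extra answer to each of the others. The proof uses only the utilities 0 and 1 and needs no probability estimates. It also yields hardness when the prior is uniform and, at the same time, the utility function is constant.

## 1 Introduction

Deciding what to observe or compute next is a computational problem in its own right. Conitzer and Sandholm [1] proved hardness results for three such *metareasoning* problems. They single out as most significant their result on choosing queries adaptively so as to identify the state of the world. Their Theorem 4 states that this problem is $\mathcal{PSPACE}$-hard.

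A reduction from a game on formulas faces one real obstacle: the game sets its variables in a fixed order, whereas the agent may ask its queries in any order. The reduction in [1] starts from stochastic satisfiability [4]. It enforces the order with a triangular array of extra states, each with its own query and an exponentially large utility. We replace this mechanism by a much smaller one (Section 2).

The rest of our construction follows earlier work. From [1] we take the clause states, the distinguished state $b$, and the queries in which the agent picks one literal and nature picks another. Rewarding only $b$ comes from their Theorem 3. Clauses already serve as hidden states in [5], and using one element per variable under a tight budget is standard in reductions to set cover.

The closest later work we know of is by Rodríguez, Rubio and Rubio [6], preceded by the thesis [7]. They prove $\mathcal{PSPACE}$-completeness of a related worst-case problem in adaptive software testing, and [7] does so from quantified Boolean formulas. So neither the worst-case viewpoint nor our choice of source problem is new.¹ One could also start from Paired SAT [3], a formula game in which one player chooses the order of play, but that would move the obstacle into the cited theorem. We assume only the hardness of ordinary quantified Boolean formulas.

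> ¹ We have had access only to the abstract of [6] and the front matter of [7], whose table of contents allots about nine pages to the completeness proof. We can therefore compare with these works only by length, and cannot rule out overlap between the constructions. Our detailed comparison is with [1].

## 2 Making the agent ask its queries in order

We first show on an example what goes wrong with the obvious reduction, and how to repair it. The formal proof does not depend on the example.

### 2.1 Motivating example

Consider the false formula
$$\exists x_1\,\forall y_1\,\exists x_2\,\forall y_2\quad (x_1\vee y_2)\wedge(\neg x_1\vee\neg y_2).$$
Suppose the agent has two queries with which to erase both clauses and two *tokens* $t_1,t_2$. In a query of *level* $i$, the agent sets $x_i$ and nature sets $y_i$. This erases $t_i$ and the clauses that the two values satisfy. The tokens make the agent ask each level once. Nevertheless it succeeds, by asking level 2 first and choosing $x_1$ after it has seen $y_2$.

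Now allow nature to answer a level-1 query with a *gift*, which erases both tokens but no clause. Also give the agent a *joker* query, which erases all clauses but no token. An agent that asks level 1 first welcomes the gift, because it frees the second query for the joker. An agent that asks level 1 last has already erased $t_2$. The gift saves it nothing, and takes away its chance to set $x_1$.

### 2.2 Definitions

**Definition 1 (STATE-DISAMBIGUATION [1])** *An instance consists of*

- *a finite set $\Theta$ of states, a prior $p$ on $\Theta$, and a utility function $u:\Theta\to\mathbb{R}_{\ge 0}$;*
- *a set of queries, each a list of subsets of $\Theta$ (its answers) whose union is $\Theta$;*
- *a budget $N$ and a target $G$.*

*The true state $\theta$ is drawn from $p$. Whenever a query is asked, nature returns one of its answers containing $\theta$, uniformly and independently. A policy asks at most $N$ queries, each of which may depend on the earlier answers. It earns $u(\theta)$ if it identifies $\theta$, meaning that no other state lies in all the answers received, and earns 0 otherwise. The question is whether some policy has expected utility at least $G$.*

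A randomized policy is a mixture of deterministic ones, so we consider only deterministic policies. A policy may repeat a query.

### 2.3 Results

The only result we cite in the proof is that the following problem is $\mathcal{PSPACE}$-complete [8; 2, problem LO11]. Strict alternation is obtained by adding unused variables.

**Definition 2 (QBF)** *An instance is a formula $\Phi=\exists x_1\forall y_1\cdots\exists x_n\forall y_n\bigwedge_{c\in C}c$, where $C$ is a set of clauses. The question is whether $\Phi$ is true.*

As usual, we view $\Phi$ as a game. In round $i$, Satisfier sets $x_i$ and then Falsifier sets $y_i$. If $\Phi$ is true, Satisfier has a strategy that always satisfies every clause. Otherwise, Falsifier has a strategy that always falsifies some clause.

**Theorem 1** *STATE-DISAMBIGUATION is $\mathcal{PSPACE}$-hard, even with a uniform prior, utilities in $\{0,1\}$, and at most four answers per query.*

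**Proof**: Let $\Phi$ be a QBF instance. Adding tautologies does not affect its truth, so assume that $C$ contains the clause $x_i\vee\neg x_i$ for every $i$. Write $C_\ell$ for the set of clauses containing the literal $\ell$. Let
$$\Theta=C\cup\{t_1,\dots,t_n\}\cup\{b\},$$
and call the $t_i$ *tokens*. Let $p$ be uniform, let $u$ be 1 at $b$ and 0 elsewhere, and set $N=n$ and $G=1/|\Theta|$. For $E\subseteq\Theta\setminus\{b\}$, say that the answer $\Theta\setminus E$ *erases* $E$. There are two kinds of queries.

- For each $i$ and each $\ell\in\{x_i,\neg x_i\}$, there is a query $q_\ell$ of *level* $i$. It has two *ordinary* answers, which erase
$$\{t_i\}\cup C_\ell\cup C_{y_i}\qquad\text{and}\qquad\{t_i\}\cup C_\ell\cup C_{\neg y_i}.$$
If $i<n$, it also has a *gift* answer, which erases $\{t_i,t_{i+1}\}$.
- There is one *joker* query, with an answer that erases $C$.

Every query also gets the answer $\Theta\setminus\{b\}$, so that its answers cover $\Theta$. The construction takes polynomial time.

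A policy reaches $G$ exactly when it identifies $b$ with probability 1, given that $b$ is the true state. In that state only erasing answers occur, and every sequence of them has positive probability. So *a policy reaches $G$ if and only if it erases all tokens and clauses, whichever erasing answers it receives.*

We read $q_\ell$ followed by an ordinary answer as a round of the game: Satisfier makes $\ell$ true, and Falsifier makes $y_i$ or $\neg y_i$ true accordingly. (If the two ordinary answers coincide, either reading will do.) The answer erases exactly the clauses that these two moves satisfy.

*Suppose $\Phi$ is true.* At step $i=1,\dots,n$, ask the joker if the previous answer was a gift, and a query of level $i$ otherwise. Choose that query by Satisfier's winning strategy if no gift has occurred yet, and arbitrarily if one has. Each token $t_i$ is erased, either at step $i$ or by a gift at step $i-1$. If a gift ever occurs, the joker follows it and erases all clauses. If none occurs, the $n$ steps form a play that Satisfier wins, and again all clauses are erased. So this policy reaches $G$.

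*Suppose $\Phi$ is false,* and fix any policy. Answer a query of level $i$ with the gift if $i<n$ and $t_{i+1}$ is already erased, and with an ordinary answer otherwise. Choose ordinary answers by Falsifier's winning strategy as long as the queries have had levels $1,2,3,\dots$ in that order, and arbitrarily afterwards.

Under this rule, only a query of level $i$ can be the first to erase $t_i$. Hence a token survives unless the policy spends its $n$ queries on the $n$ levels, one each, leaving none for the joker. Assume that it does so.

- If the levels come in increasing order, no gift is given. The steps form a play that Falsifier wins, so some clause survives.
- Otherwise, some level $i$ comes after level $i+1$, and therefore receives the gift. Then the clause $x_i\vee\neg x_i$ survives, because only the joker or an ordinary answer at level $i$ can erase it.

So no policy reaches $G$. ∎

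The table compares this reduction with the original one.

| | Proof in [1] | Proof above |
|---|---|---|
| Source problem | stochastic satisfiability | QBF |
| States besides $b$ and the input clauses | $n(n+1)/2$ | at most $2n$ |
| Queries besides the $2n$ literal queries | $n(n+1)/2$ | 1 |
| Largest utility | exponential in $n^2$ | 1 |
| True states that must be analyzed | $b$ and all the extra states | $b$ |

The proof in [1] first bounds the expected utility to show that no extra state may ever be missed. From this it infers the order of the queries, in a step whose details are left to the reader. It then treats the last query separately, and finally matches the success probabilities of the two games. Here those steps are replaced by counting the tokens and checking the two cases above.

Theorem 5 of [1] transfers hardness to instances with a uniform prior, or to instances with a constant utility function. A small change to our construction gives both restrictions at once.

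**Theorem 2** *STATE-DISAMBIGUATION is $\mathcal{PSPACE}$-hard even when $p$ is uniform, $u$ is identically 1, and $G=1$.*

**Proof**: Keep the states and the budget above. In every query, replace the answer $\Theta\setminus\{b\}$ by the singletons $\{\theta\}$ for $\theta\ne b$. Nothing changes when the true state is $b$, so $\Phi$ is true if and only if some policy always identifies $b$.

Such a policy also always identifies each $\theta\neq b$. Indeed, a run with true state $\theta$ never erases $\theta$. If all its answers were erasing answers, the same run could occur with true state $b$, and would fail to identify $b$. So one of its answers is $\{\theta\}$.

Thus $\Phi$ is true if and only if some policy always identifies the true state, that is, has expected utility 1. ∎

## 3 Conclusion and future research

We proved that STATE-DISAMBIGUATION is $\mathcal{PSPACE}$-hard by a direct reduction from QBF. The order of the queries is enforced by an answer that saves the agent a query when it asks in order, and saves it nothing when it does not.

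Two questions are not addressed here: 1) whether the problem remains $\mathcal{PSPACE}$-hard when every query has only two answers, and 2) whether a similar device applies to ACTION-EVALUATION, for which [1] proves $\mathcal{NP}$-hardness and raises the possibility of $\mathcal{PSPACE}$-completeness.

## References

[1] V. Conitzer and T. Sandholm. Definition and complexity of some basic metareasoning problems. In *Proceedings of IJCAI*, 2003. arXiv:cs/0307017.

[2] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[3] V. Gledel, N. Oijid, S. Tavenas, and S. Thomassé. On the complexity of Client-Waiter and Waiter-Client games. arXiv preprint, 2024.

[4] C. H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 31:288–301, 1985.

[5] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12:441–450, 1987.

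[6] I. Rodríguez, D. Rubio, and F. Rubio. Complexity of adaptive testing in scenarios defined extensionally. *Frontiers of Computer Science*, 17:173206, 2023.

[7] D. Rubio Ibáñez. *Complejidad del testing adaptativo en escenarios de testing definidos extensionalmente*. Bachelor's thesis, Universidad Complutense de Madrid, 2019.

[8] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proceedings of STOC*, pages 1–9, 1973.
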